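# Optimal Task Scheduling for Heterogeneous Multicore Systems under Processor Sharing: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen and Marculescu found the throughput-optimal policy for a closed heterogeneous system with two processor types and two task types, and proposed a heuristic for larger systems. We determine how far exact optimization extends in their model. We assume processor sharing, allow arbitrary positive processing rates, and encode rates and task populations in binary. An optimal policy can be computed in polynomial time for up to **three processor types** with any number of task types, and for up to **six task types** with any number of processor types. For every fixed choice of at least **four** processor types and at least **seven** task types, the problem is NP-hard. For arbitrary systems, we compute a policy within a factor $1-\varepsilon$ of the optimum in time $2^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ times a polynomial in the input length. The dependence on $1/\varepsilon$ cannot be made polynomial unless P = NP.

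## 1 INTRODUCTION

On a platform that combines CPUs, GPUs and accelerators, the speed of a task depends on where it runs. When tasks share a processor equally, its throughput is the average of their processing rates. A slow task therefore lowers the throughput of a processor that holds faster ones, and sending each task to its favorite processor need not be optimal. Chen and Marculescu [1] resolved this trade-off in closed form for two processor types and two task types. Real platforms and workloads have more types, so it matters where exact scheduling stops being tractable and what can be guaranteed beyond that point. This paper answers both questions for their processor-sharing model.

## 2 RELATED WORK AND PAPER CONTRIBUTIONS

The closest work is [1]. Besides its optimal two-by-two policy, CAB, it formulates the general problem as a nonlinear integer program and gives a local search heuristic, GrIn. In simulations of three-by-three systems, GrIn is on average 1.6% below the optimum. A companion paper [2] adds specialized accelerators and reports an average gap of 0.3% for another heuristic. Neither paper proves an approximation ratio or a hardness result for this program.

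The same objective arises when mobile users are assigned to time-sharing base stations. Thangaraj and Vaze [3] solve the offline problem for identical stations. For general rates they bound the optimum by a maximum-weight matching, a bound we use in Section 5. Gal and Klots [4] maximize a sum of weighted averages when the weight of an item does not depend on its group. The sorting argument in Section 3.4 is of the kind used for shaped partition problems [5].

Our methods also draw on integer optimization in fixed dimension. Cubic polynomials can be minimized in the plane in polynomial time [6], which gives an alternative to part of our argument for three processors. Cubic minimization over three unbounded nonnegative integers is NP-hard [7]. Ari and Hildebrand [8] solve quadratic problems in fixed dimension by constructing cells on which linear cuts at integer points are valid. We borrow that strategy, and our contribution is to prove that such cuts are valid for throughput. Quartic minimization in the plane is NP-hard because the square of a quadratic can encode a congruence [9,10]. We use the same square. The difficulty is to produce it from four averages, whose numerators and denominators are tied together by conservation of tasks.

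Let $k$ be the number of task types and $l$ the number of processor types. Under processor sharing and binary encoding, we prove the following.

1. An optimal policy can be computed in polynomial time if $l\le3$ or $k\le6$, with the other parameter part of the input (Theorem 1). This extends the optimality result of [1] in both parameters.
2. For every fixed $l\ge4$ and $k\ge7$, the problem is NP-hard (Theorem 2). The range of Theorem 1 is thus best possible unless P = NP.
3. For arbitrary $k$ and $l$, there is an efficient polynomial-time approximation scheme, but no fully polynomial one unless P = NP (Theorem 3).

**Table 1: Complexity of computing an optimal policy. CAB [1] covers $k=l=2$.**

| | $k\le6$ | $k\ge7$ |
|---|---|---|
| $l\le3$ | polynomial | polynomial |
| $l\ge4$ | polynomial | NP-hard |

Section 3 gives the model and the exact algorithm. Section 4 proves hardness, Section 5 treats approximation, and Section 6 concludes.

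## 3 OPTIMAL SCHEDULING FOR THREE PROCESSOR TYPES OR SIX TASK TYPES

### 3.1 System Modeling

There are $N_i\ge1$ programs of type $i$, and $N=\sum_iN_i$. A program issues its next task as soon as the previous one finishes. Its task sizes are positive and i.i.d. with mean one. As in [1], each processor type is modeled as one processor. If processor $j$ holds $n_j$ tasks, it serves each of its type-$i$ tasks at speed $\mu_{ij}/n_j$. The input consists of the integers $N_i$ and the positive rationals $\mu_{ij}$, in binary.

**Definition 1** (State and throughput). A state is a nonnegative integer matrix $S=(N_{ij})$ with row sums $N_i$. The *load* of processor $j$ is $n_j=\sum_iN_{ij}$. We set

$$X_j=\frac1{n_j}\sum_i\mu_{ij}N_{ij},\qquad X(S)=\sum_{j=1}^lX_j,\qquad X_{\max}=\max_SX(S),\tag{1}$$

where $X_j=0$ if $n_j=0$.

The following reduction is due to [1]. We include a proof for general task sizes.

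**Lemma 1.** *Almost surely, no policy has long-run throughput above $X_{\max}$. Pinning the programs to processors according to $S$ gives throughput $X(S)$.*

**Proof.** The total work done by time $t$ is $\int_0^tX(S(\tau))\,d\tau\le tX_{\max}$. By the strong law of large numbers, a program that has received work $w$ has completed $w+o(t)$ tasks, uniformly over $w\le tX_{\max}$. Summing over the programs proves both claims. □

Processor sharing is needed here, although [1] asserts independence of the processing order. Two programs of rates 1 and 3 pinned to one first-come-first-served processor alternate. Their throughput is $3/2$, whereas (1) gives 2.

### 3.2 Structure of Optimal States

**Definition 2** (Support and core). The *support* of a state is the bipartite graph with an edge $(i,j)$ whenever $N_{ij}>0$. A processor is *pure* if it has one edge and *mixed* if it has more. The edges at mixed processors form the *core*. A type is *shared* if it has at least two edges in the core. A *reduced optimum* is an optimal state whose support is inclusion-minimal among optimal states.

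**Lemma 2.** *Every reduced optimum has the following properties.*

*(a) Its support is a forest.*

*(b) If type $i$ occurs on a mixed processor $j$ and on another processor, then $\mu_{ij}>X_j$.*

*(c) If type $i$ occurs in the core, every pure processor holding type $i$ has load one.*

*(d) A component of the core with $m$ processors and $h$ shared types contains at least $m+h$ types.*

**Proof.** (a) Alternately adding and subtracting $t$ around a cycle preserves populations and loads, so $X$ is affine in $t$. Moving in a direction that does not decrease $X$ eventually deletes an edge, contradicting minimality.

(b) Let $j'$ be the other processor. Moving $t$ tasks of type $i$ from $j$ to $j'$ changes $X$ by

$$\frac{t(X_j-\mu_{ij})}{n_j-t}+\frac{t(\mu_{ij'}-X_{j'})}{n_{j'}+t}.\tag{2}$$

Suppose $\mu_{ij}\le X_j$. If $\mu_{ij'}\ge X_{j'}$, then $t=N_{ij}$ deletes an edge without loss. Otherwise $j'$ is also mixed, and (2) is convex on $[-N_{ij'},N_{ij}]$. One of the two endpoints then deletes an edge without loss. Both cases contradict minimality.

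(c) Otherwise, by (b), moving one task from the pure processor to a mixed processor holding type $i$ increases $X$.

(d) A slowest type on a mixed processor has rate below the average. By (b), it occurs nowhere else. This gives $m$ distinct types that are not shared. □

### 3.3 Optimizing over a Tree

**Definition 3** (Tree problem). We are given a tree on some types and processors, and a population for each of its types. A *placement* distributes these populations with a positive integer count on every edge. The goal is to maximize the total throughput $X$ of the tree's processors.

Let the tree have $m$ processors and $h$ shared types, that is, types of degree at least two. Then $h\le m-1$. Only the counts of shared types can vary. If processor $j$ is adjacent to exactly one shared type $i$, then

$$X_j=\mu_{ij}-\frac{D_j}{n_j},\qquad D_j=\sum_{i'\ne i}(\mu_{ij}-\mu_{i'j})N_{i'j},\tag{3}$$

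and $D_j$ is a known constant. We call the tree problem *simple* if $m+h\le6$ and all these constants are positive.

A simple problem has $h\le2$. If $h=2$, exactly one processor, the *hub*, is adjacent to both shared types. The other two or three processors, the *leaves*, are each adjacent to one. In this case $X$ need not be concave. Nevertheless, at integer points near an integer optimum, its gradient points toward that optimum.

**Lemma 3.** *Let $x$ be an optimal placement of a simple tree problem with $h=2$. Let $y\ne x$ be a placement with $|y_e-x_e|\le x_e/10$ on every edge $e$. Then $\nabla X(y)\cdot(x-y)>0$.*

**Proof.** Call a nonzero integer direction $v$ *small* if it preserves populations and changes each edge count $x_e$ by at most $x_e/10$. Then $x+tv$ is a placement for $t\in\{-1,1,4\}$.

Give the hub index 0. Let $n_j$ be the loads at $x$, let $v_j$ be their changes under $v$, and put $r_j=v_j/n_j$. The $v_j$ determine $v$ and sum to zero, and $|r_j|\le1/10$. With $a_j=D_j/n_j>0$, equation (3) gives

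$$\varphi(t):=X(x)-X(x+tv)=\frac{\kappa t}{1+r_0t}-\sum_{j\ne0}\frac{a_jr_jt}{1+r_jt}$$

for some constant $\kappa$. The divided differences of $\psi(t)=(1+r_0t)\varphi(t)/t$ are

$$\Delta_v(t,t'):=\frac{\psi(t)-\psi(t')}{t-t'}=\sum_{j\ne0}\frac{a_jr_j(r_j-r_0)}{(1+r_jt)(1+r_jt')},\tag{4}$$

with $\Delta_v(1,1)=\psi'(1)$. Optimality gives $\psi(-1)\le0$ and $\psi(1),\psi(4)\ge0$. Hence

$$\Delta_v(-1,1)\ge0,\qquad\Delta_v(-1,4)\ge0.\tag{5}$$

We claim that $\Delta_v(1,1)>0$ for every small $v$. This is immediate if $r_0=0$. Otherwise call a leaf *opposite*, *middle* or *high* according as $r_j/r_0$ is negative, in $[0,1]$, or greater than one. Opposite and high leaves contribute positive terms to (4), and middle leaves contribute nonpositive terms. There is an opposite leaf, because the $v_j$ sum to zero.

*Case 1: no middle leaf.* All terms are positive.

*Case 2: no high leaf.* If $r_0>0$, pass from $\Delta_v(-1,1)$ to $\Delta_v(1,1)$. This multiplies term $j$ by $(1-r_j)/(1+r_j)$. If $r_0<0$, pass from $\Delta_v(-1,4)$ instead, which multiplies term $j$ by

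$$\frac{(1-r_j)(1+4r_j)}{(1+r_j)^2}=1+\frac{r_j(1-5r_j)}{(1+r_j)^2}.$$

Either way, the factor exceeds one for opposite leaves and lies in $(0,1]$ for middle leaves. The claim follows from (5).

*Case 3: one leaf of each kind.* Let leaves 1, 2, 3 be opposite, middle and high. Define $v'$ by the load changes $(v_0,\,v_1+v_3,\,v_2,\,0)$. The numbers $v_0,v_2,v_3$ have a common weak sign, and $v'_1=-(v_0+v_2)$. So leaf 1 is still opposite, and $|v'_1|<|v_1|$.

The sums over pairs of leaves are $v_1+v_3$, $v_2+v_3$ and $-(v_0+v_3)$ for $v$. For $v'$ they are $v_1+v_3$, $v_2$ and $-v_0$, so none grows in absolute value. Each variable edge count changes by plus or minus a sum over one or two leaves. Thus $v'$ is small, and Case 2 gives $\Delta_{v'}(1,1)>0$.

Passing from $v'$ back to $v$ leaves term 2 unchanged and makes term 3 positive. Term 1 is

$$a_1\cdot\frac{r_1}{1+r_1}\cdot\frac{r_1-r_0}{1+r_1}.$$

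Both fractions have the sign of $r_1$ and increase with $r_1$, so this term grows with $|r_1|$. The claim follows.

Finally, for $v=y-x$,

$$\nabla X(y)\cdot(x-y)=\varphi'(1)=\frac{\psi(1)}{(1+r_0)^2}+\frac{\Delta_v(1,1)}{1+r_0}>0.\qquad\square$$

To use these inequalities we need a center-of-gravity method that queries only integer points. We rely on the following theorem [11,12]: *for fixed $d$, the vertices of $\operatorname{conv}(P\cap\mathbb Z^d)$ can be computed in polynomial time from an inequality description of a rational polytope $P\subset\mathbb R^d$.*

**Lemma 4.** *Fix $d$. Let $P\subset\mathbb R^d$ be a rational polytope, and let $g:P\cap\mathbb Z^d\to\mathbb Q^d$ be computable in polynomial time. In polynomial time we can compute a list of integer points of $P$ that contains every $x\in P\cap\mathbb Z^d$ satisfying $g(y)\cdot(x-y)>0$ for all other $y\in P\cap\mathbb Z^d$.*

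**Proof.** Treat each residue class of $\mathbb Z^d$ modulo $(d+1)!$ separately. Initially all its points in $P$ are candidates. In each round, compute the vertices of the convex hull $K$ of the candidates. Stop if $K$ is empty. If it is a single point, list that point and stop.

Otherwise let $q=\dim K$, and choose a simplex $\Sigma$ of largest $q$-dimensional volume spanned by vertices of $K$. Its vertices are congruent modulo $q+1$, so its centroid $y$ is an integer point of $P$. List $y$. Scale $g(y)$ to an integer vector, and keep only the candidates $z$ with $g(y)\cdot(z-y)\ge1$. If $x$ was a candidate, it is either listed or kept.

By maximality of $\Sigma$, all points of $K$ have barycentric coordinates in $[-1,1]$. Hence $\operatorname{vol}K\le2^qq!\operatorname{vol}\Sigma$. As an affine image of a regular simplex, $\Sigma$ contains an ellipsoid centered at $y$ that occupies a constant fraction of it. The cut removes at least half of this ellipsoid.

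So in each round either the dimension drops or the volume shrinks by a constant factor. The volume is at most exponential in the input length, and at least $1/q!$ because the vertices are integral. The number of rounds is therefore polynomial. □

**Lemma 5.** *A simple tree problem can be solved, or found infeasible, in polynomial time.*

**Proof.** For $h=0$ there is nothing to choose. Otherwise use the loads of all but one processor as coordinates. Placements are then the integer points of a polytope of dimension at most four.

For $h=1$, the function $X$ is strictly concave by (3), so Lemma 4 with $g=\nabla X$ lists an optimum.

For $h=2$, at most five edge counts vary. Restrict each to an interval $[1.1^t,1.1^{t+1}]$ with $t$ a nonnegative integer. This gives $O(\log^5N)$ cells. Apply Lemma 4 to each cell. By Lemma 3, an optimum is listed when its cell is processed.

In both cases, return the best listed placement. □

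### 3.4 SAC (Support-And-Cut) Algorithm

A *pattern* specifies a core and, for each type $i$, the number $c_i$ of pure processors holding that type. Algorithm 1 completes a pattern to a state. SAC runs it on a list of patterns and returns the best result.

**Algorithm 1:** Completing a pattern

1. Choose disjoint sets of $c_i$ processors outside the core, one set for each type, maximizing the sum of the corresponding rates. This is an assignment problem.
2. Put one task of the corresponding type on each chosen processor.
3. For each type absent from the core, put its remaining tasks on one of its chosen processors.
4. Solve the tree problem of each core component with populations $N_i-c_i$, using Lemma 5.
5. Discard the pattern if a step is infeasible or a component is not a simple tree problem.

**Theorem 1.** *If $l\le3$ or $k\le6$, SAC computes an optimal state in time polynomial in the binary input length.*

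**Proof.** Consider the pattern of a reduced optimum. By Lemma 2(c), its core populations are $N_i-c_i$. Its components are trees by Lemma 2(a), and their constants $D_j$ are positive by Lemma 2(b). Each component has $m+h\le6$. This follows from Lemma 2(d) when $k\le6$, and from $h\le m-1$ when $l\le3$.

On this pattern, Algorithm 1 therefore does at least as well as the reduced optimum, both on the pure processors and on each component. It remains to list polynomially many patterns that include such a pattern.

*The case $k\le6$.* By Lemma 2(d), the core has at most six processors. There are $O(l^6)$ cores and $O(l^6)$ vectors $(c_i)$, and we list all combinations.

*The case $l\le3$.* Among the optimal states, take one maximizing $\sum_{i,j}i\,j\,N_{ij}$. For each pair $j<j'$ of nonempty processors, order the types by increasing $\mu_{ij'}/n_{j'}-\mu_{ij}/n_j$, breaking ties by increasing index.

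No type on $j'$ precedes a type on $j$. Otherwise, exchanging two such tasks would either increase $X$, or preserve $X$ and increase $\sum i\,j\,N_{ij}$. Call the last type present on $j$ the *pivot* of the pair. Earlier types are absent from $j'$, and later types are absent from $j$.

The order depends only on the position of $n_j/n_{j'}$ among $O(k^2)$ computable critical values. So there are $O(k^9)$ choices for the nonempty processors, the orders and the pivots. A type that is not a pivot is excluded from one processor of every pair, which determines its unique edge.

For each choice, try all edge sets at the at most three pivots. The resulting graphs include every support contained in the support of our optimal state, and hence that of a reduced optimum. Each graph determines a pattern. □

In the proportional power scenario of [1], the energy-delay product is inversely proportional to $X$. The same state therefore minimizes it.

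## 4 THE CASE OF FOUR OR MORE PROCESSOR TYPES

### 4.1 Chains of Processors

We first show how positive rates can forbid unwanted placements. Suppose some pairs $(i,j)$ are *admitted* and carry rational weights $\omega_{ij}$ with $|\omega_{ij}|\le\Omega$. A state is *regular* if it uses only admitted pairs and leaves no processor empty.

**Lemma 6.** *Put $\Lambda=2l\Omega N+2$. Let $\mu_{ij}=\Lambda+\omega_{ij}$ on admitted pairs and $\mu_{ij}=1$ elsewhere. If a regular state exists, every optimal state is regular.*

**Proof.** A regular state has throughput at least $l(\Lambda-\Omega)$. In any other state, some processor is empty or holds a task of rate 1. The throughput is then at most $l(\Lambda+\Omega)-(\Lambda+\Omega-1)/N$, which is smaller. □

Now let $f=(f_1,f_2,f_3)$ range over an integer box $\underline f_e\le f_e\le\overline f_e$, where $\underline f_e<\overline f_e$. Set $f_0=f_4=0$, with both bounds equal to zero. Consider

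$$\Phi(f)=\sum_{j=1}^4\frac{\ell_j(f_{j-1},f_j)}{n_j^0+f_j-f_{j-1}},\tag{6}$$

where the $\ell_j$ are rational affine functions and the $n_j^0$ are integers.

**Lemma 7.** *Suppose that $\rho_j:=n_j^0+\underline f_j-\overline f_{j-1}\ge1$ for all $j$, and that the first term of (6) is strictly increasing in $f_1$. For any fixed $l\ge4$, we can construct in polynomial time a system with seven task types and a number $\Lambda$ such that $X_{\max}=l\Lambda+\max_f\Phi(f)$.*

**Proof.** First let $l=4$. Processor $j$ has a *resident* type of population $\rho_j$, admitted only there. For $e=1,2,3$, a *link* type of population $\overline f_e-\underline f_e$ is admitted on processors $e$ and $e+1$.

Regular states correspond to the points of the box: put $f_e-\underline f_e$ link tasks on $e$ and $\overline f_e-f_e$ on $e+1$. The loads are then the denominators in (6). On processor $j$, choose the link weights to match the linear coefficients of $\ell_j$, and then choose the resident weight to match its constant term. A regular state now has throughput $4\Lambda+\Phi(f)$, and Lemma 6 applies.

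For $l>4$, add $l-4$ tasks to the first link type and admit it with weight zero on the extra processors. By the monotonicity assumption, this type has a larger weight on processor 1 than the resident type. Moving a surplus task from an extra processor to processor 1 thus increases throughput. So every optimal state has exactly one task on each extra processor. □

### 4.2 A Pair of Processors

We build (6) from two pairs of processors. A pair has parameters $\theta\in[1/3,9/10]$ and $M$, where $M$ exceeds a sufficiently large absolute constant. All constants in $O(\cdot)$ in this section are absolute. Put

$$p=\sqrt{\frac{\theta}{1-\theta}},\qquad\lambda_0=\frac{1-\theta}{1+\theta}.$$

Let $\nu_1$ and $\nu_2$ be any numbers within 2 of $M(1+\theta)/p$ and $M\theta p$, respectively. Define

$$\alpha=\frac M{\nu_1},\qquad\beta=\frac M{\nu_2},\qquad\lambda=\frac{\theta\beta}{(1+\theta)\big((1+\theta)\alpha+\theta\beta\big)}.\tag{7}$$

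The pair contributes the two ratios

$$\frac{\nu_1\lambda d}{\nu_1+d}+\frac{\nu_2(s-\lambda d)}{\nu_2+s-d}=s-H(s,d),\tag{8}$$

where

$$H(s,d)=\frac{\lambda d^2}{\nu_1+d}+\frac{(s-\lambda d)(s-d)}{\nu_2+s-d}.$$

Here $s$ is the load added to the pair, and $d$ is the part of it that goes to the first processor.

**Lemma 8.** *Let $u=d-(1+\theta)s$. If $|s|,|u|\le L$ and $1\le L\le\sqrt M$, then*

$$MH(s,d)=A(\theta)u^2-\frac{s^3}M-B(\theta)\frac{s^2u}M+C(\theta)\frac{s^4}{M^2}+O\!\left(\frac LM(1+u^2)\right),\tag{9}$$

*where*

$$A(\theta)=\lambda_0\Big(\frac p{1+\theta}+\frac1{\theta p}\Big),\qquad B(\theta)=3\lambda_0p^2+\frac{2-\lambda_0}{p^2},\qquad C(\theta)=p-\frac1p.$$

**Proof.** Expanding both denominators of $H$ gives

$$MH=Q_2-\frac{Q_3}M+\frac{Q_4}{M^2}+O\!\left(\frac{L^5}{M^3}\right),\qquad Q_r=\lambda d(\alpha d)^{r-1}+(s-\lambda d)\big(\beta(s-d)\big)^{r-1}.$$

Regard $Q_r$ as a form in $(s,u)$. The coefficient of $s^2$ in $Q_2$ is $\lambda\alpha(1+\theta)^2-\theta\beta(1-\lambda(1+\theta))$, which is exactly zero by (7).

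Up to errors $O(1/M)$, we have $\alpha=p/(1+\theta)$, $\beta=1/(\theta p)$ and $\lambda=\lambda_0$. So each coefficient of $Q_r$ is within $O(1/M)$ of the corresponding coefficient of

$$\big((1-\theta)s+\lambda_0u\big)\,p^{r-1}\Big(s+\frac u{1+\theta}\Big)^{r-1}+(\theta s-\lambda_0u)\,(-p)^{1-r}\Big(s+\frac u\theta\Big)^{r-1}.$$

Using $(1-\theta)p^2=\theta$, the relevant coefficients of these forms are:

| Monomial | Coefficient |
|---|---|
| $su$ | $2\lambda_0p-(1-\lambda_0)/p=0$ |
| $u^2$ | $A(\theta)$ |
| $s^3$ | $(1-\theta)p^2+\theta/p^2=1$ |
| $s^2u$ | $B(\theta)$ |
| $s^4$ | $(1-\theta)p^3-\theta/p^3=C(\theta)$ |

The coefficient errors contribute $O\big((|su|+u^2)/M+L^3/M^2+L^4/M^3\big)$. The remaining cubic monomials contribute $O(Lu^2/M)$, and the remaining quartic monomials contribute $O(L^3|u|/M^2)$. Since $L^2\le M$, all these terms, and also $L^5/M^3$, are within the error in (9). □

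Two values of $\theta$ matter. At $\theta=1/2$ we have $(A,B,C)=(8/9,\,8/3,\,0)$. At $\theta_*=(2+\sqrt2)/4$ we have $p=1+\sqrt2$ and $C=2$. Suppose a pair with $\theta=1/2$ receives load $s$ from a pair with $\theta=\theta_*$, and the latter is held at $u=0$. The $s^3$ terms cancel, and the main terms add up to a perfect square:

$$\frac89u^2-\frac83\,\frac{s^2u}M+2\,\frac{s^4}{M^2}=\frac89\Big(u-\frac{3s^2}{2M}\Big)^2.$$

We next perturb the two values of $\theta$. Integrality will then hold the second pair at $u=0$ and turn this square into a congruence.

### 4.3 Hardness of Optimal Scheduling

**Theorem 2.** *For every fixed $l\ge4$ and $k\ge7$, deciding whether $X_{\max}$ is at least a given rational number is NP-complete, when the input is encoded in binary.*

**Proof.** A state is a certificate, so the problem is in NP. Manders and Adleman [10] proved that the following problem is NP-complete: given integers $0\le a<b$ and $c\ge1$, is there an integer $x$ with $1\le x\le c$ and $x^2\equiv a\pmod b$? We reduce from it.

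*Construction.* Let $E$ be the least power of two with $E\ge K_0bc^8$, for a sufficiently large constant $K_0$. Put

$$M=\tfrac32bE^8,\qquad\sigma=\frac a{bE^2},\qquad\theta=\frac12-\frac1{E^3}.$$

Let $\theta'$ be an odd multiple of $1/E$ within $2/E$ of $\theta_*$.

Take one pair with parameters $(\theta,M)$, choosing $\nu_1\in\mathbb Z-\sigma$ and $\nu_2\in\mathbb Z+\sigma$. Take a second pair with parameters $(\theta',M)$, choosing integers $\nu_1',\nu_2'$. We mark its quantities with primes. The chosen numbers, and hence $\lambda$ and $\lambda'$, are rationals computable in polynomial time.

Let $f$ range over the box

$$0\le f_1,f_3\le4cE^3,\qquad\tfrac12E^3\le f_2\le(c+\tfrac12)E^3,$$

and put $d=f_1+\sigma$, $s=f_2$ and $d'=-f_3$. Define

$$\Phi(f)=\frac{\nu_1\lambda d}{\nu_1+d}+\frac{\nu_2(s-\lambda d)}{\nu_2+s-d}+\frac{\nu_2'(-s-\lambda'd')}{\nu_2'-s-d'}+\frac{\nu_1'\lambda'd'}{\nu_1'+d'}.$$

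This has the form (6), with integer vector $n^0=(\nu_1+\sigma,\ \nu_2-\sigma,\ \nu_2',\ \nu_1')$. Its first term is increasing. Each $n_j^0$ is of order $M$, while the box has size $O(cE^3)$, so all $\rho_j$ are large.

Lemma 7 gives a system with seven task types and $X_{\max}=l\Lambda+\max\Phi$. For $k>7$, split a resident type into several types with identical rates, enlarging $K_0$ if necessary.

*Rescaling.* By (8), $-\Phi=H(s,d)+H'(-s,d')$. Let $u=d-(1+\theta)s$ and $u'=d'+(1+\theta')s$, and put

$$\xi=\frac s{E^3},\qquad U=bE^2u,\qquad V=bE^2u',\qquad W=-\tfrac98b^2E^4M\,\Phi.$$

Lemma 8 applies to both pairs throughout the box, with $L=5cE^3$. The $s^3$ terms cancel, and $s^2/M=2\xi^2/(3bE^2)$. Therefore

$$\begin{aligned}\tfrac89W={}&A(\theta)U^2+A(\theta')V^2-\tfrac23\big(B(\theta)U+B(\theta')V\big)\xi^2\\&+\tfrac49\big(C(\theta)+C(\theta')\big)\xi^4+O\!\Big(\frac{bc}E(1+U^2+V^2)\Big).\end{aligned}$$

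Replacing $\theta,\theta'$ by $1/2,\theta_*$ changes each coefficient by $O(1/E)$. Put $R=U-\xi^2$. Since $\xi\le2c$ and $U^2\le2R^2+2\xi^4$, we obtain

$$W=R^2+A_*V^2-B_*V\xi^2+\eta,\qquad\eta=O\!\Big(\frac{bc^8}E(1+R^2+V^2)\Big),\tag{10}$$

where $A_*=\frac98A(\theta_*)$ and $B_*=\frac34B(\theta_*)$ are positive constants. For large $K_0$,

$$|\eta|\le\tfrac1{20}(1+R^2)+\tfrac12A_*V^2.\tag{11}$$

*Integrality.* The number $u'$ is a multiple of $1/E$, so either $V=0$ or $|V|\ge E$. If $V=0$, then $E$ divides $s$, because $E\theta'$ is odd. Whenever $E$ divides $s$, the numbers $x=\frac32s-f_1$ and $y=s/E-E^2x$ are integers. Since $u=\sigma-x+\xi$, they satisfy

$$\xi=x+\frac y{E^2},\qquad U=a+by.\tag{12}$$

We claim that the congruence has a solution in $[1,c]$ if and only if $W\le1/10$ somewhere in the box.

*From a solution to a state.* Let $x^2=a+by$ with $1\le x\le c$. Then $0\le y\le c^2$. Take

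$$s=E^3x+Ey,\qquad f_1=\tfrac32s-x,\qquad f_3=(1+\theta')s.$$

This is an integer point of the box with $V=0$. By (12), $|R|=|x^2-\xi^2|\le3c^3/E^2\le1/10$. Equations (10) and (11) give $W<1/10$.

*From a state to a solution.* Suppose $W\le1/10$. If $V\ne0$, then

$$W\ge|V|\big(\tfrac12A_*E-4B_*c^2\big)-\tfrac1{20}>\tfrac1{10}.$$

Hence $V=0$, and (12) applies. Now (10) and (11) give $19R^2\le3$, so $|R|<1/2$. It follows that $|y|\le|U|+1\le6c^2$ and $|\xi-x|\le6c^2/E^2<1/2$.

Since $1/2\le\xi\le c+1/2$, the integer $x$ lies in $[1,c]$. Moreover,

$$|a+by-x^2|\le|R|+|\xi^2-x^2|<\tfrac12+\frac{18c^3}{E^2}<1.$$

The left side is an integer, so $x^2=a+by$. This proves the claim.

Thus the congruence has a solution in $[1,c]$ exactly when $X_{\max}\ge l\Lambda-4/(45b^2E^4M)$. □

Binary populations are essential in Theorem 2. Once the loads are fixed, maximizing (1) is a transportation problem. Trying all of the at most $(N+1)^{l-1}$ load vectors is polynomial in $N$ for fixed $l$.

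## 5 NEAR-OPTIMAL SCHEDULING FOR ANY NUMBER OF TYPES

Outside the range of Theorem 1, the observed accuracy of heuristics can be replaced by a worst-case guarantee.

**Theorem 3.** *Let $0<\varepsilon<1$, and let $I$ be the binary input length.*

*(a) For each fixed $l$, a state of throughput at least $(1-\varepsilon)X_{\max}$ can be found in time polynomial in $I$ and $1/\varepsilon$.*

*(b) For arbitrary $k$ and $l$, such a state can be found in time $2^{O(\varepsilon^{-1}\log(2/\varepsilon))}I^{O(1)}$.*

*(c) For arbitrary $k$ and $l$, time polynomial in $I$ and $1/\varepsilon$ is impossible unless P = NP.*

**Proof.** We may assume that $1/\varepsilon$ is an integer.

(a) Put $\delta=\varepsilon/2$ and $T=\delta N/l^2$. In an optimal state, let $j^*$ be a processor of largest load, so $n_{j^*}\ge N/l$. On every processor with $1\le n_j<T$, keep one fastest task and move the others to $j^*$.

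These processors lose no throughput, and $j^*$ receives at most $lT\le\delta n_{j^*}$ tasks. The resulting state $S$ has $X(S)\ge X_{\max}/(1+\delta)$, and its loads lie in $\{0,1\}\cup[T,N]$.

Let $G$ consist of 1 and the numbers $T(1+\delta)^t$ for $0\le t\le\lceil\log_{1+\delta}(l^2/\delta)\rceil$. For each $g\in G^l$, solve the transportation problem

$$\text{maximize }\sum_{i,j}\frac{\mu_{ij}}{g_j}N_{ij}\quad\text{over states with }n_j\le\lfloor g_j\rfloor\text{ for all }j.$$

The throughput of a feasible state is at least its objective value. When $g$ rounds the loads of $S$ up to $G$, the state $S$ is feasible and has objective value at least $X(S)/(1+\delta)$. So the best state found has throughput at least $X_{\max}/(1+\delta)^2\ge(1-\varepsilon)X_{\max}$. The number of problems is $|G|^l$, where $|G|=O(\varepsilon^{-1}\log(2l/\varepsilon))$.

(b) If $l<1/\varepsilon$, use the algorithm of (a). Otherwise compute a maximum-weight matching with weights $\mu_{ij}$, using each processor at most once and type $i$ at most $N_i$ times. As observed in [3], its weight is at least $X_{\max}$, since the fastest tasks of the nonempty processors in any state form such a matching.

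Place the matched tasks accordingly, and put all remaining tasks on a processor that contributes least to the matching. The throughput is at least $(1-1/l)X_{\max}\ge(1-\varepsilon)X_{\max}$.

(c) We reduce from Exact Cover by 3-Sets [13], with $3q$ elements and $l$ triples, where every element lies in some triple. Each triple becomes a processor with one private task of weight 1. Each element becomes a task of weight 0, admitted on the triples that contain it. Apply Lemma 6.

A regular state with $e_j\in\{0,1,2,3\}$ element tasks on processor $j$ has throughput $l\Lambda+\sum_j1/(1+e_j)$. The value $1/(1+e)$ equals $1-e/4$ for $e\in\{0,3\}$, and is smaller by at least $1/6$ for $e\in\{1,2\}$.

Thus $X_{\max}=l\Lambda+l-3q/4$ if an exact cover exists, and it is smaller by at least $1/6$ otherwise. Since $\Lambda$ is polynomially bounded, an inverse-polynomial $\varepsilon$ distinguishes the two cases. □

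## 6 CONCLUSION AND FUTURE WORK

For closed processor-sharing systems with binary input, exact throughput optimization extends from the two-by-two case of [1] to all systems with at most three processor types or at most six task types. Every other fixed pair of dimensions is NP-hard, although any fixed relative accuracy is achievable in polynomial time.

The results are theoretical. We have not optimized the exponents of SAC or evaluated it on hardware. The hard instances of Theorem 2 use very large populations and finely tuned rates, which leaves two questions. Is the problem polynomial for every fixed $l$ when the rates are small integers? When the populations are small, can it be solved in time $F(l)\,(N+I)^{O(1)}$ for some function $F$?
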